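\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\dt}{{\delta\hspace{-.1em}t}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Correlated Exploration Makes Feedback\\ Robust to Time Discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reinforcement learning agent should behave in nearly the same way at all sufficiently high frame rates. We show that, for deterministic environments with discrete actions, whether it does is decided by its exploration noise. The return of a greedy agent may have no continuous-time limit. With memoryless exploration, such as Boltzmann sampling, the timestep may have to be exponentially small in $L/\sigma$, where $L$ is the Lipschitz constant of the advantage network and $\sigma$ is the noise level. If the advantages are instead perturbed by an Ornstein--Uhlenbeck process, a polynomially small timestep suffices, for every Lipschitz network and environment, in any dimension. The guarantee extends to model errors and to entire training runs with noisy updates. It rests on an exact coupling: an error of size $\eps$ in the advantages can be hidden in the noise so that no action changes, except with probability about $\eps^{1/4}$. We also construct the limit path by path, and show that the pathwise rate of convergence is exactly $\dt^{3/4}$.
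\end{abstract}

\section{Introduction}

Agents that control physical systems observe and act at a finite rate, once every $\dt$ seconds. This rate is usually set by the hardware or the simulator, and the outcome of learning should not hinge on it. \citet{tallec} made such invariance a design goal for deep reinforcement learning (RL). Their algorithm, Deep Advantage Updating (DAU), combines rescaled advantages, rescaled learning rates, and temporally correlated exploration.

Their analysis treats these components one at a time. Value functions converge as $\dt\to0$ if the policy is smooth, and parameters converge along a fixed smooth trajectory. An agent with discrete actions meets neither assumption. Its policy is an argmax, and its trajectory is produced by that policy. Whether the agent as a whole is invariant does not follow.

The obstacle is \emph{feedback}. Changing the timestep moves the state slightly, which moves the advantages slightly. Near a tie this changes the action, which moves the state further. The loop can amplify errors at an unbounded rate, even if the environment itself amplifies nothing. Smoothing the argmax at temperature $\sigma$ caps the rate at about $L/\sigma$ for an $L$-Lipschitz network, but this still allows a factor $e^{L/\sigma}$ per unit of time.

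We prove that Ornstein--Uhlenbeck (OU) noise on the advantages removes this exponential amplification from the \emph{law} of the trajectory. This is the exploration scheme that \citet{tallec} introduced for another reason, namely to keep exploration from averaging out. They stated without proof that it has a continuous-time limit. The noise has one coordinate per action and never acts on the state directly. Yet it makes the closed loop as robust as the open loop, up to polynomial losses.

We make the following contributions:
\begin{itemize}
\item We show that standard agents are not robust. The average return of a greedy policy with linear advantages can fail to converge (Thm.~\ref{th:greedy}). Every memoryless rule that responds to advantage differences of size $\sigma$ can require $\dt<e^{-L/\sigma}$ (Thm.~\ref{th:memoryless}).
\item We prove that under OU exploration, small errors in the advantages leave all actions unchanged with high probability, under a suitable coupling (Thm.~\ref{th:coupling}). The exponent is optimal in Hellinger distance.
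\item We deduce timestep invariance with constants polynomial in $L/\sigma$, for trajectories and values (Thm.~\ref{th:main}) and for whole training runs (Thm.~\ref{th:training}). We also determine the pathwise rate (Thm.~\ref{th:pathwise}).
\end{itemize}

\section{Related Work}

Our starting point is \citet{tallec}, who extended the advantage updating of \citet{baird}. Correlated exploration is common with continuous actions \citep{ddpg,wawrzynski,eberhard}. Another route to invariance is to repeat actions \citep{park}; here the agent may react at every frame.

For smooth randomized policies, sampled trajectories converge to an averaged differential equation \citep{munos,tallec}, or to an averaged diffusion \citep{joz}. Thm.~\ref{th:memoryless} shows that, without noise in the environment, the constants in such results must be exponential in $L/\sigma$. Recent guarantees for continuous-time RL concern diffusions \citep{jiazhou,mou,pham,blanchet}. In our setting the environment provides no noise to rely on.

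That discontinuous feedback can be ill-posed is classical \citep{filippov}. The expanding spiral behind Thm.~\ref{th:greedy} is in the spirit of Filippov's examples and of the cycles of fictitious play \citep{shapley}.

It is also classical that noise can restore uniqueness \citep{zvonkin,davie}. The exponent $3/4$ is known for occupation times \citep{ngo} and for nondegenerate equations with discontinuous drift \citep{dgl,mgy}. \citet{leobacher} allow degenerate noise when the discontinuity is a smooth hypersurface. Thm.~\ref{th:pathwise} obtains this exponent with degenerate noise and with switching surfaces that are only Lipschitz and may intersect. Its proof, like other pathwise arguments, gives exponential constants.

Our polynomial bounds use a change of measure instead. Absorbing an error into a Girsanov drift is a standard idea \citep[see, e.g.,][]{kulik}, and continuity of policies in total variation has been used in imitation learning \citep{block}. Applied directly, the idea fails for Lipschitz networks, because a small error need not have a small time derivative. The new step is to absorb the error \emph{only near ties}. It exploits the rarity of ties under random-walk perturbations, which \citet{devroye} used to limit switching in online learning.

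\section{Near Continuous-Time Feedback}

\subsection{Framework}

States lie in $\R^d$, and there are $m\ge2$ actions. The dynamics $F(s,a)$ and the reward $r(s,a)$ are bounded by $1$ and $K$-Lipschitz in $s$. Any other bound on $F$ reduces to this one by rescaling the state. The agent has an advantage network $A\colon\R^d\to\R^m$ with coordinates $A(s,a)$. We assume only that $A$ is $L$-Lipschitz, which covers ReLU networks. It need not approximate a true advantage function. All norms on vectors are Euclidean.

An action is chosen every $\dt$ and held in between. With discount factor $\gamma\in(0,1)$, the value of the agent is
\[
V_\dt(s_0)=\E\int_0^\infty\gamma^t\,r(s_t,a_t)\,dt .
\]
This differs by $O(\dt)$ from the discretized return of \citet{tallec}.

\paragraph{Perturbed advantages.} Let $z$ be a stationary OU process in $\R^m$,
\[
dz_t=-\kappa z_t\,dt+\sigma\,dB_t,\qquad \kappa,\sigma>0 .
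\]
Let $\alpha(y)$ be the index of the largest coordinate of $y\in\R^m$, with ties broken in a fixed order. Write $[t]=\dt\lfloor t/\dt\rfloor$. The OU agent follows
\begin{equation}\label{eq:loop}
\frac{ds_t}{dt}=F(s_t,a_t),\qquad a_t=\alpha(y_{[t]}),\qquad y_t=A(s_t)+z_t .
\end{equation}
We allow $\dt=0$, with $[t]=t$. We call $y_t$ the \emph{score} and $\alpha(y_t)$ the \emph{intended action}. Both are defined at all times, though they are read only on the grid. Our bounds depend on the agent through
\[
\Lambda=1+\kappa+L^2/\sigma^2 .
\]

\paragraph{Comparing trajectories.} On a physical time interval $[0,T]$, with $T\ge1$ throughout, we compare both the states and the time spent on each action:
\[
N(a,a')=\sup_{t\le T}\sum_{b}\Big|\int_0^t\big(\one_{a_u=b}-\one_{a'_u=b}\big)\,du\Big|,
\qquad
\dist=\sup_{t\le T}|s_t-s'_t|+N(a,a').
\]
Unless stated otherwise, $C$ denotes a constant depending only on $m$.

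\subsection{Greedy Policies May Have No Value in Continuous Time}

Consider states $(x,c)\in\R^2$, actions $(a_1,a_2)\in\{\pm1\}^2$, and the advantage $a_1x+a_2c$. The greedy agent plays the signs of $x$ and $c$, with $\sign 0=1$. Let $\dot c=1$. When $a_2=-1$, let $\dot x=-a_1$ with no reward. When $a_2=1$, let $\dot x=2a_1$ with reward $a_1$.

Start from $|x|<-c$, with $\dt$ small. While $c<0$, the integer $\lfloor x/\dt\rfloor$ moves by one at each step, and ends up alternating between $-1$ and $0$. Once $c\ge0$, the sign of $x$ is frozen. Therefore
\[
V_\dt(x,c)=(-1)^{\lfloor x/\dt\rfloor+\lfloor c/\dt\rfloor}\,\frac{\gamma^{|c|}}{\log(1/\gamma)}+O(\dt).
\]
The value function is a checkerboard of mesh $\dt$. Playing $a_2=1$ for a single step flips the parity, so the $Q$-value of such an action is $-V_\dt+O(\dt)$. Without a smooth policy, then, $V_\dt$ need not converge and $Q_\dt$ need not collapse to it.

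A checkerboard disappears when the initial state is averaged out. The failure in general does not.

\begin{theorem}\label{th:greedy}
For every $\gamma$ there are an environment in $\R^3$, with eight actions and state-independent velocities, and a linear advantage function, such that the value of the greedy agent, averaged over a cube of initial states, has no limit as $\dt\to0$.
\end{theorem}

\subsection{Memoryless Exploration Needs Exponentially Small Timesteps}

Take two actions $\pm1$. A \emph{memoryless rule} draws each action afresh, with a mean $\mu(u)$ that depends on $u=A(s,1)-A(s,-1)$. We say that it has \emph{resolution} $\sigma$ if
\[
\sign(u)\,\mu(u)\ge\tfrac12\min(|u|/\sigma,1)\qquad\text{for all }u\ne0 .
\]
Boltzmann sampling, $\mu(u)=\tanh(u/\sigma)$, has resolution $\sigma$. The greedy rule, and $\eps$-greedy rules with $\eps\le1/2$, have resolution $\sigma$ for every $\sigma>0$.

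\begin{theorem}\label{th:memoryless}
Let $\dot s=a$ on $\R$, let $r(s)=\min(\max(s,0),1)$, and let $\bar V_\dt$ be the value averaged over $s_0\in[-2,-1]$. There are $c,\delta_0>0$, depending only on $\gamma$, with the following property. Whenever $e^{-L/\sigma}\le\dt\le\delta_0$, there is an $L$-Lipschitz network with two ReLU units such that every memoryless rule of resolution $\sigma$ has
\[
\bar V_\dt\ge c\qquad\text{and}\qquad\lim_{\dt'\to0}\bar V_{\dt'}=0 .
\]
\end{theorem}

For Boltzmann agents the continuous-time limit exists, but it may say nothing about any realistic frame rate. For $\eps$-greedy agents, no timestep is small enough for all $1$-Lipschitz networks.

\section{Feedback with a Continuous-Time Limit}

We now turn to the OU agent \eqref{eq:loop}. We first prove a stability property of its actions that uses no regularity of the environment. We then apply it to trajectories and to training. All proofs are in the Appendix.

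\subsection{Small Errors Do Not Change the Actions}

The environment and the network together turn past actions into current advantages. We abstract this as a \emph{response}: a Borel map $U$ from continuous paths $y\colon[0,T]\to\R^m$ to $L$-Lipschitz paths in $\R^m$, such that $U_t(y)$ depends only on $(\alpha(y_u))_{u<t}$. For every $\dt\ge0$, setting $U_t(y)=A(s_t)$, with $s$ driven by the actions $\alpha(y_{[t]})$, defines a response.

A \emph{closed loop} of $U$ is an adapted process with $y=U(y)+z$. Equivalently, $y_0=U_0+z_0$ and
\begin{equation}\label{eq:sde}
dy_t=\big(\dot U_t(y)+\kappa U_t(y)-\kappa y_t\big)\,dt+\sigma\,dB_t .
\end{equation}
This is an OU equation with a bounded nonanticipating extra drift. By Girsanov's theorem, a closed loop exists and is unique in law \citep[Sec.~5.3]{ks}. In particular, \eqref{eq:loop} makes sense for $\dt=0$.

\begin{theorem}\label{th:coupling}
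Let $y,y'$ be the closed loops of two responses $U,U'$. Let $\tau>0$ satisfy $x:=\Lambda\tau\le1/2$, and set
\[
p=\BP\Big(\sup_{t\le T}|U_t(y)-U'_t(y)|>L\tau\Big),
\qquad
q=\sqrt{\Lambda T}\,\big(x\log(1/x)\big)^{1/4}.
\]
Then $y$ and $y'$ can be coupled so that, with probability at least $1-p-Cq$,
\[
\alpha(y_t)=\alpha(y'_t)\qquad\text{for all }t\le T .
\]
The Hellinger distance between the laws of the two intended action paths is at most $C(\sqrt p+q)$. For fixed $L,\sigma,\kappa$, there are responses with $p=0$ for which it is at least a constant times $\tau^{1/4}$ as $\tau\to0$.
\end{theorem}

The quantity $p$ is an \emph{open-loop} error, since both responses are fed the same actions. All the effect of feedback is in $q$. For example, keep the environment and the timestep, and change the network by at most $L\tau$. Then $p=0$, and the two agents follow exactly the same trajectory with probability $1-Cq$. This holds for every $\dt$, however chaotic the environment is.

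The idea is as follows. Cancelling the error by a shift of the noise costs entropy $L^2/\sigma^2$ per unit of time, however small the error is. But the error matters only near a tie. The shift can be switched on in time $\tau$, during which the score moves by about $\sigma\sqrt\tau$. So the shift is needed only within that distance of a tie, which is a fraction of the time of order $\sqrt{\Lambda\tau}$.

\subsection{Timestep-Invariant Behavior}

Consider two systems \eqref{eq:loop}, with data $(\dt,F,A,s_0)$ and $(\dt',F',A',s'_0)$. They share the reward and the constants $K,L,\kappa,\sigma$. Either timestep may be zero. Define their mismatch as
\[
\eta=\dt+\dt'+\|F-F'\|_\infty+\|A-A'\|_\infty/L+|s_0-s'_0| .
\]

\begin{theorem}\label{th:main}
If $\eta\le1$, the two systems can be coupled so that $\dist\le\eta^{3/5}$ with probability at least
\[
1-C\,\Lambda^{3/4}\,Te^{2KT}\,\eta^{1/7}.
\]
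Their discounted values differ by at most $C_1\Lambda^{3/4}\eta^{c_1}$, where $C_1,c_1>0$ depend only on $m$, $K$ and $\gamma$.
\end{theorem}

Thus, for fixed $\kappa$, a timestep polynomial in $\eps$ and $\sigma/L$ brings the value within $\eps$ of its limit, for all $L$-Lipschitz networks at once. This applies to the environments of Thms.~\ref{th:greedy} and~\ref{th:memoryless}, and separates OU exploration exponentially from memoryless exploration. The only exponential factor left involves $K$, which measures the instability of the environment under fixed actions.

\subsection{Timestep-Invariant Training}

Training adds a second feedback loop, through the parameters $\theta$. Consider episodes of physical length $T$. Episode $n$ starts from a fixed distribution, and runs \eqref{eq:loop} with fresh noise and an $L$-Lipschitz network $A_{\theta_n}$. Call its trajectory $(s^n,a^n)$. Starting from a given $\theta_1$, the parameters follow
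\begin{equation}\label{eq:update}
\theta_{n+1}=\theta_n+G_n+\nu\,\xi_n,
\qquad
\Big|G_n-\frac1n\sum_{j\le n}\int_0^TH(\theta_n,s^j_t,a^j_t)\,dt\Big|\le MT\dt .
\end{equation}
Here $G_n$ is computed from the past, the $\xi_n$ are independent standard Gaussian vectors, and $\nu>0$. The function $H$ does not depend on $\dt$. It is bounded by $M$ and $M$-Lipschitz in $s$. Both $H$ and $A_\theta$ need only be measurable in $\theta$, so the learning dynamics may be arbitrarily unstable.

\begin{algorithm}[ht]
\caption{Episodic advantage updating with replay}\label{alg:dau}
\begin{algorithmic}
\FOR{$n=1,2,\dots$}
\STATE Run \eqref{eq:loop} with $A_{\theta_n}$ for physical time $T$, and store its transitions $(s,a,r,s')$.
\STATE $G_n\gets\frac{\text{rate}}{n}\sum_{\text{stored}}\big(r\,\dt+\gamma^\dt V_{\theta_n}(s')-V_{\theta_n}(s)-\dt\,A_{\theta_n}(s,a)\big)\,\partial_\theta\big(V_{\theta_n}(s)+A_{\theta_n}(s,a)\big)$
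\STATE $\theta_{n+1}\gets\theta_n+G_n+\nu\,\xi_n$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Alg.~\ref{alg:dau} sums the DAU updates over stored episodes. Suppose that $V_\theta$, $A_\theta$, $\nabla_sV_\theta$, $\partial_\theta V_\theta$ and $\partial_\theta A_\theta$ are bounded and Lipschitz in $s$, uniformly in $\theta$. A Taylor expansion of $\gamma^\dt V_\theta(s')$ then gives \eqref{eq:update}, with
\[
H=\text{rate}\cdot\big(r+\nabla_sV_\theta\cdot F+V_\theta\log\gamma-A_\theta\big)\,\partial_\theta(V_\theta+A_\theta).
\]

\begin{theorem}\label{th:training}
Run \eqref{eq:update} for $n$ episodes at two timesteps with $\dt+\dt'\le1$. The total variation distance between the two laws of $(\theta_1,\dots,\theta_{n+1})$ is at most
\[
C\,n\,T\,\big(\Lambda^{3/4}e^{2KT}+M/\nu\big)\,(\dt+\dt')^{1/7}.
\]
\end{theorem}

So the two runs can be coupled to produce the \emph{same sequence of networks} with high probability. The bound is linear in the number of episodes, and involves neither the state dimension nor the number of parameters.

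\subsection{Convergence for a Fixed Noise Path}

The couplings above give the two systems different noise paths. One may also ask what happens when they share the same one.

\begin{theorem}\label{th:pathwise}
For almost every path of $z$, Eq.~\eqref{eq:loop} with $\dt=0$ has exactly one solution $s^0$. For $\dt\le1$, the solution $s^\dt$ driven by the same path satisfies
\[
\E\sup_{t\le T}|s^\dt_t-s^0_t|\le C_2\,\dt^{3/4},
\]
where $C_2$ depends only on $m,K,L,\kappa,\sigma,T$. The exponent $3/4$ cannot be improved.
\end{theorem}

\section{Discussion}

\paragraph{The price of the noise.} At each decision, the chosen action has an advantage within $\max_az_t[a]-\min_az_t[a]$ of the best one. The mean of this gap is at most $2\sigma\sqrt{\log m/\kappa}$. It can be made as small as desired, at a polynomial cost in $\dt$. Thm.~\ref{th:greedy} suggests keeping some noise at evaluation time as well.

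\paragraph{Exponents.} The exponents $1/4$ and $3/4$ in Thms.~\ref{th:coupling} and~\ref{th:pathwise} are optimal in the senses stated there. The exponent $1/7$ comes from combining them through Markov's inequality, and we do not claim that it is optimal.

\paragraph{What is assumed about learning.} Thm.~\ref{th:training} says that training does not depend on the timestep. It does not say that training finds a good policy. Alg.~\ref{alg:dau} also differs from the original DAU: it makes one full-batch update per episode, and adds parameter noise. Moreover, the assumption on $\partial_\theta A_\theta$ calls for a smooth normalization of the advantages in place of a hard maximum. The argmax that selects the actions is never smoothed.

\paragraph{Stochastic environments.} Thm.~\ref{th:coupling} needs the advantages to be Lipschitz in time. It therefore does not cover Brownian noise in the state, and we leave that case open.

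\section{Conclusion}

With discrete actions, rescaling values and learning rates is not enough for timestep invariance. Greedy feedback can have no limit, and memoryless exploration can need exponentially small timesteps to reach one. OU noise on the advantages reduces this to a polynomial requirement, for all Lipschitz networks and environments, and over entire training runs.

\begin{thebibliography}{99}\small
\bibitem[Baird(1994)]{baird} L.~Baird. Reinforcement learning in continuous time: advantage updating. \emph{IEEE ICNN}, 1994.
\bibitem[Blanchet et~al.(2026)]{blanchet} J.~Blanchet, L.~Hao, R.~Xu. Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758, 2026.
\bibitem[Block et~al.(2023)]{block} A.~Block, A.~Jadbabaie, D.~Pfrommer, M.~Simchowitz, R.~Tedrake. Provable guarantees for generative behavior cloning. \emph{NeurIPS}, 2023.
\bibitem[Dareiotis et~al.(2023)]{dgl} K.~Dareiotis, M.~Gerencs\'er, K.~L\^e. Quantifying a convergence theorem of Gy\"ongy and Krylov. \emph{Ann. Appl. Probab.}, 2023.
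\bibitem[Davie(2007)]{davie} A.~M.~Davie. Uniqueness of solutions of stochastic differential equations. \emph{IMRN}, 2007.
\bibitem[Devroye et~al.(2013)]{devroye} L.~Devroye, G.~Lugosi, G.~Neu. Prediction by random-walk perturbation. \emph{COLT}, 2013.
\bibitem[Eberhard et~al.(2023)]{eberhard} O.~Eberhard, J.~Hollenstein, C.~Pinneri, G.~Martius. Pink noise is all you need. \emph{ICLR}, 2023.
\bibitem[Filippov(1988)]{filippov} A.~F.~Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem[Jia and Zhou(2023)]{jiazhou} Y.~Jia, X.~Y.~Zhou. q-Learning in continuous time. \emph{JMLR}, 2023.
\bibitem[Jia et~al.(2025)]{joz} Y.~Jia, D.~Ouyang, Y.~Zhang. Accuracy of discretely sampled stochastic policies in continuous-time reinforcement learning. Preprint, 2025.
\bibitem[Karatzas and Shreve(1991)]{ks} I.~Karatzas, S.~Shreve. \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer, 1991.
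\bibitem[Kulik and Scheutzow(2020)]{kulik} A.~Kulik, M.~Scheutzow. Well-posedness, stability and sensitivities for stochastic delay equations: a generalized coupling approach. \emph{Ann. Probab.}, 2020.
\bibitem[Leobacher and Sz\"olgyenyi(2018)]{leobacher} G.~Leobacher, M.~Sz\"olgyenyi. Convergence of the Euler--Maruyama method for multidimensional SDEs with discontinuous drift and degenerate diffusion coefficient. \emph{Numer. Math.}, 2018.
\bibitem[Lillicrap et~al.(2016)]{ddpg} T.~Lillicrap et al. Continuous control with deep reinforcement learning. \emph{ICLR}, 2016.
\bibitem[Mou(2026)]{mou} W.~Mou. Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930, 2026.
\bibitem[M\"uller-Gronbach and Yaroslavtseva(2023)]{mgy} T.~M\"uller-Gronbach, L.~Yaroslavtseva. Sharp lower error bounds for strong approximation of SDEs with discontinuous drift coefficient by coupling of noise. \emph{Ann. Appl. Probab.}, 2023.
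\bibitem[Munos(2006)]{munos} R.~Munos. Policy gradient in continuous time. \emph{JMLR}, 2006.
\bibitem[Ngo and Ogawa(2011)]{ngo} H.-L.~Ngo, S.~Ogawa. On the discrete approximation of occupation time of diffusion processes. \emph{Electron. J. Stat.}, 2011.
\bibitem[Park et~al.(2021)]{park} S.~Park, J.~Kim, G.~Kim. Time discretization-invariant safe action repetition for policy gradient methods. \emph{NeurIPS}, 2021.
\bibitem[Pham et~al.(2026)]{pham} H.~Pham, Y.~P.~Zhang, Y.~Zhu. Discretization error from regularized reinforcement learning to continuous-time stochastic control. arXiv:2604.21179, 2026.
\bibitem[Shapley(1964)]{shapley} L.~S.~Shapley. Some topics in two-person games. In \emph{Advances in Game Theory}. Princeton, 1964.
\bibitem[Tallec et~al.(2019)]{tallec} C.~Tallec, L.~Blier, Y.~Ollivier. Making deep Q-learning methods robust to time discretization. \emph{ICML}, 2019.
\bibitem[Wawrzy\'nski(2015)]{wawrzynski} P.~Wawrzy\'nski. Control policy with autocorrelated noise in reinforcement learning for robotics. \emph{Int. J. Mach. Learn. Comput.}, 2015.
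\bibitem[Zvonkin(1974)]{zvonkin} A.~K.~Zvonkin. A transformation of the phase space of a diffusion process that removes the drift. \emph{Math. USSR Sb.}, 1974.
\end{thebibliography}

\appendix

\section{Proofs}

We write $\delta$ for $\dt$. We use only textbook facts of stochastic calculus \citep{ks}: Girsanov's theorem, Novikov's criterion, and the joint continuity of Brownian local time.

\subsection{The Two Counterexamples}

\begin{proof}[Proof of Thm.~\ref{th:greedy}]
States are $s=(x_1,x_2,c)$, actions are $a\in\{\pm1\}^3$, and $A(s,a)=a\cdot s$. The greedy agent plays the signs of the coordinates. Let $\dot c=1$, and fix $R\ge32$.

If $a_3=-1$, let $\dot x=-(a_1,a_2)$ and $r=0$. If $a_3=1$, let $r=\min(|x_1|,|x_2|,1)$, and let $\dot x$ be
\[
(-1/R,\,1),\qquad(-1,\,-1/R),\qquad(1/R,\,-1),\qquad(1,\,1/R)
\]
for $(a_1,a_2)=(+,+),\ (-,+),\ (-,-),\ (+,-)$ respectively. The initial state is uniform on $[0,1]^2\times[-3,-2]$, so ties have probability zero. Let $\bar V_\delta$ be the averaged value, with $\delta\le1/2$.

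Let $k_0$ be the first step at which $c\ge0$. At that step each $x_i/\delta$ lies in $[-1,1)$, and is congruent modulo $2$ to its initial value minus $k_0$. Given $c_0$, it thus has a density bounded by $1$.

From then on, $x$ visits the four quadrants cyclically. Call these visits legs $j=0,1,\dots$. During a leg, one coordinate shrinks at speed $1/R$ until it changes sign. The other grows at speed $1$, from an absolute value at most $\delta$. Let $\delta u_j$ be the absolute value of the shrinking coordinate at the start of leg $j$. Then $u_0\le1$ and $\BP(u_0<u)\le4u$.

Leg $j$ takes between $Ru_j$ and $Ru_j+1$ steps, after which the two coordinates exchange roles. Hence $Ru_j\le u_{j+1}\le Ru_j+2$, and
\[
R^ju_0\le u_j\le2R^j .
\]
Leg $j$ starts at most $u_1+\dots+u_j\le3R^j$ steps after $k_0$.

Take $\delta=R^{-j}$. With probability at least $1/2$ we have $u_0\ge1/8$. Leg $j$ then starts before time $7$, and the reward is at least $1/16$ during its second unit of time. So $\bar V_\delta\ge\gamma^9/32$.

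Take $\delta=R^{-j-1/2}$. Until the end of leg $j$, the reward is at most $2R^{-1/2}$. With probability at least $1-4R^{-1/4}$ we have $u_0\ge R^{-1/4}$, and then leg $j$ lasts at least $R^{1/4}$ units of time. So
\[
\bar V_\delta\le\big(2R^{-1/2}+4R^{-1/4}+\gamma^{R^{1/4}}\big)\big/\log(1/\gamma).
\]
For large $R$ this is below $\gamma^9/64$. Both bounds hold for all $j\ge1$, so there is no limit.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:memoryless}]
Take $A(s,1)=L(|s|-\delta/8)$ and $A(s,-1)=0$. The agent drifts to the right, except in a thin barrier around $0$.

\emph{Fine steps are stopped.} On $[-\delta/16,0]$, the mean action is below a negative constant that does not depend on $\delta'$. By the gambler's ruin estimate, each attempt to cross this interval succeeds with probability exponentially small in $1/\delta'$. There are at most $t/\delta'+1$ attempts before time $t$. So the probability of any reward before a fixed time tends to $0$, and $\bar V_{\delta'}\to0$.

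\emph{Steps of size $\delta$ get through.} Let $\lambda=\log(1/\delta)\le L/\sigma$. For small $\delta$, the lattice $s_0+\delta\mathbb Z$ avoids $(-\delta/4,\delta/4)$ with probability at least $1/3$. Fix such an $s_0$. At every site $s$ of the lattice, the mean action is at least $v(|s|)$, where $v(\ell)=\min(\lambda\ell/4,1/2)$. The sampled state is therefore the sum of a nondecreasing drift and a martingale, whose variance over a duration $t$ is at most $\delta t$.

For $\ell\le2$, let $t_\ell$ be $2\ell/v(\ell/2)$ rounded up to a multiple of $\delta$. Then $t_\ell\le16/\lambda+4\ell+\delta$. By Kolmogorov's inequality, the martingale moves by less than $\ell/2$ during a period $t_\ell$, except with probability $4\delta t_\ell/\ell^2$. While $|s|\ge\ell/2$, the drift over that period is at least $2\ell$. Outside the exceptional event, a walk started at or above $-\ell$ thus passes $-\ell/2$ within time $t_\ell$, and a walk started at or above $\ell$ passes $2\ell$.

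Let $\rho$ be a power of two within a factor $2$ of $\sqrt\delta\,\lambda^{-1/4}$. Apply these two facts at the dyadic scales $\rho\le\ell\le2$. There are $O(\lambda)$ scales, so the durations sum to at most an absolute constant. The failure probabilities sum to
\[
O\big(\delta/(\lambda\rho^2)+\delta/\rho+\delta^2/\rho^2\big),
\]
which tends to $0$ with $\delta$.

It remains to go from $-\rho$ to $\rho$. The walk dominates a simple random walk with steps $\delta$. Since $\rho=o(\sqrt\delta)$, the latter gains $2\rho$ within one unit of time with probability tending to $1$.

Altogether, the state reaches $4$ before an absolute time $t_0$ with probability tending to $1$, uniformly over the rules. It then collects reward $1$ for at least one unit of time. Hence $\bar V_\delta\ge\gamma^{t_0+1}/4$ for small $\delta$.
\end{proof}

\subsection{Ties and Sampling Errors}

Let $g(y)=\min_{a\ne b}|y[a]-y[b]|$. This function is $2$-Lipschitz, and
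\begin{equation}\label{eq:gap}
\alpha(y+e)=\alpha(y)\qquad\text{whenever }g(y)>2|e| .
\end{equation}
In the next two lemmas, $y=U+z$, where $U$ is any adapted process with $L$-Lipschitz paths. Then $y/\sigma$ is a Brownian motion plus the drift $b_t=(\dot U_t-\kappa z_t)/\sigma$, and
\begin{equation}\label{eq:drift}
|b_t|^2\le2L^2/\sigma^2+\kappa|\hat z_t|^2,
\end{equation}
where $\hat z_t=\sqrt{2\kappa}\,z_t/\sigma$ is standard Gaussian for each $t$. The first lemma says that this drift can be ignored over times of order $1/\Lambda$.

\begin{lemma}\label{lem:local}
There is $c>0$, depending only on $m$, such that the following holds. If $I$ is an interval of length at most $t_*:=c/\Lambda$, and $X\ge0$ is a functional of the path of $y/\sigma$ on $I$, then
\[
\|X\|_{3/2}\le C\sup_w\,(\E_wX^2)^{1/2}.
\]
Here $\E_w$ refers to a standard Brownian motion started from $w$ at the left end of $I$.
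\end{lemma}

\begin{proof}
By \eqref{eq:drift} and Jensen's inequality, $\E\exp(21\int_I|b|^2)\le C$ if $c$ is small. Let
\[
Z=\exp\Big(-\int_Ib\cdot dB-\frac12\int_I|b|^2\Big).
\]
Novikov's criterion holds, so $y/\sigma$ is a Brownian motion on $I$ under $\tilde\BP=Z\,\BP$. H\"older's inequality gives
\[
\E X^{3/2}=\tilde\E[X^{3/2}Z^{-1}]\le(\tilde\E X^2)^{3/4}(\E Z^{-3})^{1/4}.
\]
Finally, by the Cauchy--Schwarz inequality,
\[
(\E Z^{-3})^2\le\E e^{6\int_Ib\cdot dB-18\int_I|b|^2}\;\E e^{21\int_I|b|^2}\le C. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ties}
Let $N_\delta$ be the distance $N$ between the action paths $\alpha(y_t)$ and $\alpha(y_{[t]})$. For all $\rho,\delta>0$,
\[
\text{(a)}\quad\E\int_0^T\one_{g(y_t)\le\sigma\rho}\,dt\le CT\rho\sqrt\Lambda,
\qquad\qquad
\text{(b)}\quad\|N_\delta\|_{3/2}\le CT(\Lambda\delta)^{3/4}.
\]
\end{lemma}

\begin{proof}
Let $W$ be a standard Brownian motion in $\R^m$ with any starting point. Each difference $W_t[a]-W_t[b]$ has a density bounded by $t^{-1/2}$. Hence
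\begin{equation}\label{eq:density}
\BP\big(g(W_t)\le\rho\big)\le C\rho/\sqrt t,
\qquad
\E\,e^{-g(W_t)^2/v}\le C\sqrt{v/t}.
\end{equation}

(a) The time that $W$ spends in $\{g\le\rho\}$ before $t_*$ has mean at most $C\rho\sqrt{t_*}$. By the Markov property, its second moment is at most $C\rho^2t_*$. Apply Lemma~\ref{lem:local} on at most $CT/t_*$ consecutive intervals.

(b) Fix an action $a$, let $f=\one_{\alpha=a}$, and set $X_j=\int_j^{j+1}(f(W_u)-f(W_j))\,du$. We claim that
\begin{equation}\label{eq:quad}
\Big\|\max_{k\le n}\Big|\sum_{j<k}X_j\Big|\Big\|_2\le Cn^{1/4}.
\end{equation}
Let $P_u$ be the heat semigroup and $\phi=\int_0^1(P_uf-f)\,du$. Then $X_j-\phi(W_j)$ is a martingale difference. By \eqref{eq:gap} and \eqref{eq:density},
\[
\E\phi(W_j)^2\le\E X_j^2\le C\,\E e^{-g(W_j)^2/C}\le C(1+j)^{-1/2}.
\]
By Doob's inequality, the sums of $X_j-\phi(W_j)$ satisfy \eqref{eq:quad}.

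For the remaining part, telescoping gives
\[
\sum_{j<k}\phi(W_j)=\sum_{j<k}P_j\phi(W_0)+\sum_{l\ge0}M^l_{k-1-l},
\qquad
M^l_i=\sum_{j=1}^{i}\big(P_l\phi(W_j)-P_{l+1}\phi(W_{j-1})\big),
\]
with $M^l_i=0$ for $i\le0$. Each $M^l$ is a martingale, and $\|M^0_n\|_2\le Cn^{1/4}$ by the previous bound.

The function $f$ is constant on the open ball of radius $g(w)/2$ around $w$. Differentiating the Gaussian kernel therefore bounds the derivatives of $P_vf$ of order $k=2,3$ at $w$ by $Cv^{-k/2}e^{-g(w)^2/(Cv)}$. Since $P_l\phi=\frac12\int_0^1\int_0^u\Delta P_{l+v}f\,dv\,du$, we get for $l\ge1$
\[
|P_l\phi|\le C/l,\qquad|\nabla P_l\phi(w)|\le Cl^{-3/2}e^{-g(w)^2/(Cl)}.
\]
The Gaussian Poincar\'e inequality and \eqref{eq:density} then yield
\[
\E(M^l_n)^2\le\sum_{j=1}^n\E|\nabla P_l\phi(W_j)|^2\le Cl^{-3}\sqrt{ln}.
\]
So $\|\max_{i\le n}|M^l_i|\|_2\le Cl^{-5/4}n^{1/4}$, which is summable in $l$. Also $\sum_{j<n}|P_j\phi(W_0)|\le C(1+\log n)$. This proves \eqref{eq:quad}.

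If $\delta>t_*$, then (b) follows from $N_\delta\le2T$. Otherwise, cut $[0,T]$ into at most $CT/t_*$ blocks of at most $n=\lfloor t_*/\delta\rfloor$ steps. An incomplete step contributes at most $2\delta$. By Brownian scaling, \eqref{eq:quad} and Lemma~\ref{lem:local}, each block thus contributes at most $C\delta n^{1/4}$ to $\|N_\delta\|_{3/2}$. The total is at most $CT(\delta/t_*)^{3/4}$.
\end{proof}

\begin{lemma}\label{lem:parts}
Let $s$ be a $1$-Lipschitz path. Let $H(s,a)$ be bounded by $M_0$ and $M_1$-Lipschitz in $s$. Then, for all $t\le T$,
\[
\Big|\int_0^t\big(H(s_u,a_u)-H(s_u,a'_u)\big)\,du\Big|\le(M_0+M_1T)\,N(a,a').
\]
\end{lemma}

\begin{proof}
The integral equals $\sum_b\int_0^tH(s_u,b)\,dn^b_u$, where $n^b_t=\int_0^t(\one_{a_u=b}-\one_{a'_u=b})\,du$. Integrate by parts.
\end{proof}

\subsection{The Exact Coupling}

\begin{proof}[Proof of Thm.~\ref{th:coupling}]
We work on the probability space of $y$. Set
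\[
\eps=L\tau,\qquad D_t=U_t(y)-U'_t(y),\qquad w=C_0\,\sigma\sqrt{\tau\log(1/x)},
\]
with $C_0$ a large constant. The process $D$ is adapted and $2L$-Lipschitz. The value $D_0$ is deterministic, and we may assume $|D_0|\le\eps$, since otherwise $p=1$. Because $\eps\le\sigma\sqrt\tau$, we have $\eps<w/4$.

\emph{Step 1: a switch that anticipates ties.} Define an adapted process $\chi_t\in[0,1]$ with $\chi_0=1$. It increases at speed $1/\tau$ while $g(y_t)<w$, decreases at speed $1/\tau$ otherwise, and is held at $0$ or $1$ when it would leave $[0,1]$. Its total decrease is at most $1$ plus its total increase. Thus, by Lemma~\ref{lem:ties}(a),
\begin{equation}\label{eq:active}
\E\int_0^T\one_{\chi_t>0}\,dt\le\tau+2\,\E\int_0^T\one_{g(y_t)<w}\,dt\le CT\sqrt{x\log(1/x)}.
\end{equation}

Let $\Omega$ be the event that $|y_t-y_u|\le w/4$ for all $t,u\le T$ with $|t-u|\le\tau$. On an interval of length $2\tau$, the process $U(y)$ moves by at most $2\sigma\sqrt\tau$. Since $\kappa\tau\le1/2$, the oscillation of $z$ there has Gaussian tails at scale $\sigma\sqrt\tau$. For large $C_0$, a union bound gives
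\[
\BP(\Omega^c)\le C(T/\tau)\,x^2=C\Lambda Tx\le Cq^2 .
\]
On $\Omega$, if $g(y_t)\le2\eps$, then $g(y_u)<w$ for all $u\in[t-\tau,t]\cap[0,T]$. Hence $\chi_t=1$.

Let $\zeta$ be the infimum of the times $t\le T$ at which either $|D_t|>\eps$, or $g(y_t)\le2\eps$ and $\chi_t<1$. Set $\zeta=\infty$ if there is no such time. We have shown that $\BP(\zeta<\infty)\le p+Cq^2$.

\emph{Step 2: a second score with the same actions.} For $t\le\zeta\wedge T$, define
\[
\tilde y_t=y_t-(1-\chi_t)D_t,\qquad h_t=\chi_tD_t .
\]
Let $t<\zeta$. If $g(y_t)\le2\eps$, then $\tilde y_t=y_t$. Otherwise \eqref{eq:gap} applies. In both cases $\alpha(\tilde y_t)=\alpha(y_t)$. A response depends only on past actions, so $U'(\tilde y)=U'(y)$ up to time $\zeta\wedge T$. On that interval, therefore,
\[
\tilde y=U'(\tilde y)+z+h .
\]
After $\zeta$, continue $\tilde y$ as a solution of \eqref{eq:sde} for $U'$, on an extension of the probability space. Then $\tilde y$ solves \eqref{eq:sde} for $U'$ on $[0,T]$, with the additional drift
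\[
v_t=(\dot h_t+\kappa h_t)\,\one_{t<\zeta}.
\]
This drift vanishes almost everywhere on $\{\chi=0\}$, and $|v_t|\le2L+\eps/\tau+\kappa\eps\le4L$.

\emph{Step 3: the entropy cost.} The initial value $\tilde y_0=y_0$ is Gaussian with covariance $\sigma^2I/(2\kappa)$, and its mean differs by $D_0$ from that of $y'_0$. Reweight this initial value, and remove $v$ by Girsanov's theorem. Under the new measure $\tilde y$ is a closed loop of $U'$, and so has the law of $y'$. By \eqref{eq:active}, the relative entropy satisfies
\[
\mathrm{KL}\big(\mathrm{law}(\tilde y)\,\|\,\mathrm{law}(y')\big)
\le\frac{\kappa|D_0|^2}{\sigma^2}+\frac1{2\sigma^2}\,\E\int_0^T|v_t|^2\,dt
\le x^2+C\Lambda T\sqrt{x\log(1/x)}\le Cq^2 .
\]
We may assume $q\le1$. By Pinsker's inequality, we can couple $y'$ so that $y'=\tilde y$ except with probability $Cq$. If moreover $\zeta=\infty$, all intended actions agree. This proves the first claim. The squared Hellinger distance is at most the relative entropy, and at most twice the total variation distance. The second claim follows by the triangle inequality through $\alpha(\tilde y)$.

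\emph{Step 4: sharpness.} In this step, constants may depend on $L,\sigma,\kappa$. Take $m=2$, $T=1$, $U=0$ and $U'_t=(L\tau\sin(t/\tau),0)$, so that $p=0$. Label the actions $\pm1$, and consider the statistic
\[
X=\int_0^1\alpha(y_t)\sin(t/\tau)\,dt .
\]
Write $\E$ and $\E'$ for the two laws, and let $\bar z=z[1]-z[2]$. We have $\E X=0$. Since $\bar z_t$ has a positive density at $0$, we also have $\E'X\ge c\tau$ for small $\tau$.

The covariance function of $\sign\bar z$ is
\[
\tfrac2\pi\arcsin e^{-\kappa|t|}=\sum_{n\ge1}c_ne^{-n\kappa|t|},\qquad0\le c_n\le Cn^{-3/2}.
\]
Its spectral density is thus at most $C\sum_nn^{-1/2}/(n^2+\omega^2)\le C(1+|\omega|)^{-3/2}$. The Fourier transform of $\one_{[0,1]}(t)\sin(t/\tau)$ is bounded by $C/(1+||\omega|-1/\tau|)$. Hence $\E X^2\le C\tau^{3/2}$.

With the same noise path, replacing $U$ by $U'$ changes $X$ by at most $2\int_0^1\one_{|\bar z_t|\le L\tau}\,dt$. This has second moment at most $C\tau^2$, because $(\bar z_u,\bar z_t)$ has a density bounded by $C|t-u|^{-1/2}$. So $\E'X^2\le C\tau^{3/2}$ as well. If $d_H$ is the Hellinger distance, the Cauchy--Schwarz inequality gives
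\[
c\tau\le|\E'X-\E X|\le d_H\,(2\E X^2+2\E'X^2)^{1/2}\le C\,d_H\,\tau^{3/4}. \qedhere
\]
\end{proof}

\subsection{Trajectories and Training Runs}

\begin{proof}[Proof of Thm.~\ref{th:main}]
Let $\eta>0$ and $\tau=\eta^{3/5}$. If $\Lambda\tau>1/2$, then $\Lambda^{3/4}\eta^{1/7}\ge(\Lambda\tau)^{1/4}>1/2$, and the first claim is trivial. So assume $\Lambda\tau\le1/2$.

Let $y$ be the score of the first system, and $(s,a)$ its trajectory. Let $a'$ be the path $\alpha(y)$ sampled at timestep $\delta'$, and let $s'$ be the second environment driven by $a'$. Then $N(a,a')\le N_\delta+N_{\delta'}$, with $N_0=0$. Lemma~\ref{lem:parts} and Gr\"onwall's inequality give
\[
\sup_{t\le T}|s_t-s'_t|\le e^{KT}\big(|s_0-s'_0|+T\|F-F'\|_\infty+(1+KT)N(a,a')\big).
\]
Set $Y=\dist+\|A-A'\|_\infty/L$ for these two trajectories. By Lemma~\ref{lem:ties}(b), $\E Y\le CTe^{2KT}(\Lambda\eta)^{3/4}$. Hence
\[
\BP(Y>\tau)\le CTe^{2KT}\Lambda^{3/4}\eta^{3/20}.
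\]
The two responses satisfy $|U_t(y)-U'_t(y)|\le LY$. So Thm.~\ref{th:coupling} applies with $p\le\BP(Y>\tau)$ and
\[
q\le\Lambda^{3/4}\sqrt T\,\big(\tau\log(1/\tau)\big)^{1/4}\le C\Lambda^{3/4}\sqrt T\,\eta^{1/7}.
\]
When the intended actions agree, the closed-loop trajectory of the second system is exactly $(s',a')$. If also $Y\le\tau$, then $\dist\le\tau$. This proves the first claim.

For the values, take $T=1+\log(1/\eta)/(28(K+1))$. The coupling then fails with probability at most $C_1\Lambda^{3/4}\eta^{1/28}$. When it succeeds, Lemma~\ref{lem:parts} shows that the cumulative rewards differ by at most $(1+KT)\eta^{3/5}$ at all times up to $T$. By integration by parts, so do the discounted rewards on $[0,T]$. Rewards after $T$ contribute at most $2\gamma^T/\log(1/\gamma)$. The claim follows with
\[
c_1=\frac1{28}\min\Big(1,\frac{\log(1/\gamma)}{K+1}\Big). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:training}]
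Let $\eta=\delta+\delta'$. We couple the runs one episode at a time. Suppose that they share $\theta_1,\dots,\theta_j$, and that $\dist\le\eta^{3/5}$ in each earlier episode. Start episode $j$ from the same state in both runs, and apply Thm.~\ref{th:main}. Except with probability $C\Lambda^{3/4}Te^{2KT}\eta^{1/7}$, we get $\dist\le\eta^{3/5}$ in this episode too.

On that event, \eqref{eq:update} and Lemma~\ref{lem:parts} give
\[
|G_j-G'_j|\le2MT\eta^{3/5}+MT\eta\le3MT\eta^{1/7}.
\]
In any dimension, two Gaussians with covariance $\nu^2I$ whose means differ by $e$ are within $|e|/\nu$ in total variation. We can therefore couple the parameter noises so that $\theta_{j+1}$ is shared, except with probability $3MT\eta^{1/7}/\nu$. A union bound over the $n$ episodes concludes the proof.
\end{proof}

\subsection{The Pathwise Limit}

\begin{proof}[Proof of Thm.~\ref{th:pathwise}]
In this proof, constants may depend on $m,K,L,\kappa,\sigma,T$. Let $(s,y,z)$ be a weak solution of \eqref{eq:loop} with $\delta=0$.

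\emph{Step 1: stability.} We show that there is a random variable $\Gamma$, with all moments finite, such that any continuous paths $\tilde s,e$ with
\begin{equation}\label{eq:perturbed}
\tilde s_t=s_0+\int_0^tF\big(\tilde s_u,\alpha(A(\tilde s_u)+z_u)\big)\,du+e_t
\end{equation}
satisfy $\sup_{t\le T}|\tilde s_t-s_t|\le\Gamma\|e\|_\infty$.

Define $Z$ as in Lemma~\ref{lem:local}, with $I=[0,T]$. Novikov's criterion holds on each interval of length $t_*$, so $y/\sigma$ is a Brownian motion under $\tilde\BP=Z\,\BP$. We extend it as a Brownian motion beyond $T$. For each pair $a<b$, take the maximum of the occupation density of $y[a]-y[b]$ over the time interval $[u,t]$. Let $\ell(u,t)$ be the sum of these maxima. It is continuous in $t$, vanishes at $t=u$, and satisfies
\[
\int_u^t\one_{g(y_v)\le\rho}\,dv\le2\rho\,\ell(u,t)\qquad\text{for all }\rho\ge0 .
\]
Let $t_0=0$, and let $t_{i+1}$ be the first $t$ with $K(t-t_i)+8L\,\ell(t_i,t)=1/2$. Let $J$ be the first index with $t_J\ge T$.

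Under $\tilde\BP$, the increments $t_{i+1}-t_i$ are positive, independent and identically distributed. So $\tilde\BP(J>n)\le e^{uT}(\tilde\E e^{-ut_1})^n$ for every $u>0$. Since $\tilde\E e^{-ut_1}\to0$ as $u\to\infty$, the variable $J$ has all exponential moments under $\tilde\BP$. As in Lemma~\ref{lem:local}, the bound \eqref{eq:drift} gives $\tilde\E Z^{-1-\eps}=\E Z^{-\eps}\le C$ for some small $\eps>0$. By H\"older's inequality, $J$ has all exponential moments under $\BP$ too.

Let $\Delta_i=\sup_{t\le t_i\wedge T}|\tilde s_t-s_t|$. Before time $t_{i+1}$, by \eqref{eq:gap}, the actions of $\tilde s$ and $s$ can differ only when $g(y_t)\le2L\Delta_{i+1}$. Therefore
\[
\Delta_{i+1}\le\Delta_i+2\|e\|_\infty+\big(K(t_{i+1}-t_i)+8L\,\ell(t_i,t_{i+1})\big)\Delta_{i+1}.
\]
Thus $\Delta_{i+1}\le2\Delta_i+4\|e\|_\infty$. Since $\Delta_0\le\|e\|_\infty$, we can take $\Gamma=5\cdot2^J$. The case $e=0$ gives uniqueness for almost every noise path.

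\emph{Step 2: the rate.} The path $s^\delta$ satisfies \eqref{eq:perturbed} with
\[
e_t=\int_0^t\Big(F\big(s^\delta_u,\alpha(y^\delta_{[u]})\big)-F\big(s^\delta_u,\alpha(y^\delta_u)\big)\Big)\,du,
\]
where $y^\delta$ is its own score. By Lemmas~\ref{lem:parts} and~\ref{lem:ties}(b), the $L^{3/2}$ norm of $\|e\|_\infty$ is at most $C\delta^{3/4}$. H\"older's inequality, with $\Gamma\in L^3$, gives the upper bound.

\emph{Step 3: sharpness.} Take actions $\pm1$, $\dot s=a$, $A=0$, $T=1$, and $1/\delta$ a large integer. With $\bar z=z[1]-z[2]$,
\[
s^0_1-s^\delta_1=\sum_kX_k,\qquad X_k=\int_{k\delta}^{(k+1)\delta}(\sign\bar z_t-\sign\bar z_{k\delta})\,dt .
\]
Given the values of $\bar z$ on the grid, the $X_k$ are independent and bounded by $2\delta$.

Let $n_\delta$ count the steps at both ends of which $|\bar z|\le\sqrt\delta$. After Brownian rescaling, the bridge on such a step converges to a Brownian bridge, uniformly over endpoints in $[-1,1]$. The time that a Brownian bridge spends above $0$ is not deterministic. So each of these steps has conditional variance at least $c\delta^2$.

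We have $\E n_\delta\ge c\delta^{-1/2}$. The bound $C|t-u|^{-1/2}$ on the density of $(\bar z_u,\bar z_t)$ gives $\E n_\delta^2\le C/\delta$. By the Paley--Zygmund inequality, with probability at least $c$ the sum $S=\sum_kX_k$ has conditional variance $v\ge c\delta^{3/2}$.

On that event, the conditional fourth central moment of $S$ is at most $3v^2+16\delta^2v\le Cv^2$. By H\"older's inequality, conditionally on the grid values, $\E|S|\ge\frac12\E|S-\E S|\ge c\sqrt v$. Hence $\E|s^0_1-s^\delta_1|\ge c\,\delta^{3/4}$.
\end{proof}

\end{document}
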